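# Identifying Common Components of Partially Aligned Views from a Bounded Number of Anchors

Claude

*Autonomous unpublished manuscript*

## Abstract

In partially aligned multiview data, single-view measurements are plentiful, while aligned pairs, called anchors, are scarce. Diffusion methods such as ADM+ use the anchors to extract the component shared by the views, but their analysis leaves open how many anchors the task requires. We show that, when both views carry the same diffusion on the common variable up to an unknown scale, this number is bounded in terms of the intrinsic dimensions alone. If the common variable has dimension $k$ and the nuisance variables have dimensions $m_1$ and $m_2$, then the two single-view diffusion operators and $k^2(2^{m_1}+2^{m_2})+1$ random anchors determine the common component exactly, with probability one. The count does not depend on the shape of the manifolds, the strength of the common component, or the bias of the anchors. It becomes polynomial when the nuisance fibers are totally geodesic, and for product manifolds two anchors identify the common variable within each view. A lower bound shows that some dependence on dimension is unavoidable. We also give an estimator whose error decays polynomially in the number of unaligned samples while the anchors stay fixed. The main step is a rigidity theorem: the maps from a closed $(k+m)$-manifold to a closed $k$-manifold that intertwine their diffusions form a set of dimension at most $k^22^m$.

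## 1 Introduction

Two sensors observing one system usually record a shared variable together with effects specific to each sensor. Alternating diffusion (Lederman & Talmon, 2018) recovers the shared variable from simultaneous measurements, which are often the costly part of a dataset. Weiss, Wu and Talmon (2026) therefore introduced ADM+, which combines $M$ aligned anchors with many unaligned samples. They studied its behavior under biased anchors and left two theoretical questions open: the dependence on $M$, and the role of the strength of the common component.

Behind these questions lies the issue of how far unaligned samples can replace aligned ones. Every coordinate of ADM+ is a combination of kernels centered at the anchors, so the anchors limit what it can represent. One might expect this to be inherent in the problem, since finer resolution or a weaker common component appears to call for denser anchors.

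In this work, we show that it is not inherent, provided that the views share the diffusion of the common variable. Unaligned samples determine the diffusion operator of each view. We prove that these operators leave only a bounded number of continuous degrees of freedom for the common component, with a bound that involves nothing but dimensions. Each random anchor then removes one of them. The anchors may be dependent, and they may all lie in one small region.

The difficulty is uniformity. The common variable can appear arbitrarily deep in the spectrum of a view, and eigenspaces can be arbitrarily large in a fixed dimension. Counting spectral coordinates therefore gives no uniform bound. Our bound comes instead from conserved quantities of a geodesic flow.

Sec. 2 reviews earlier work, and Sec. 3 states the model. Sec. 4 collects background, and Sec. 5 defines the estimator. Sec. 6 presents the results, Sec. 7 gives examples and lower bounds, and Sec. 8 concludes. The proofs of the theorems are in the appendices.

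## 2 Related Work

Analyses of diffusion through anchors (Shen & Wu, 2022; Yeh et al., 2025; Weiss et al., 2026) concern limits in which the number of anchors grows. Nonlinear identifiability results such as Lyu et al. (2022) likewise use the paired distribution or a growing paired sample. Timilsina et al. (2024) identify shared components from unpaired data, for linear mixtures.

The closest results concern views without nuisance variables, where the unknown alignment is an isometry. Ovsjanikov et al. (2010) show that one matched point suffices under a simple-spectrum condition. Syrota et al. (2026) show that no pairs are needed exactly when the data have no symmetry, and that $k+1$ suitably placed pairs suffice in general. In that setting, the classical bound $k(k+1)/2$ on the dimension of an isometry group controls the ambiguity. With nuisance variables, the unknown maps are submersions, they do not form a group, and their common target is unknown.

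Zhang et al. (2021) separate the factors of a single product manifold through its spectrum. Yacobi et al. (2025) combine single-view spectral embeddings with a few pairs, and observe that performance saturates in the number of pairs while improving with unpaired data. We prove a statement of this kind in the presence of nuisance variables.

In geometry, maps commuting with Laplacians are the Riemannian submersions with minimal fibers (Watson, 1973). Fiber averaging and the description of such maps by eigenfunctions are developed by Lytchak & Radeschi (2018), Mendes & Radeschi (2020) and Lin et al. (2025), and we use both ideas. Combining a second-variation identity with an invariant measure follows the spirit of Hopf (1948). Counting solutions through symbols is standard for overdetermined systems (Spencer, 1969), as is counting generic measurements against parameters (Sontag, 2002). To our knowledge, the dimension bound of Theorem 2 and the resulting anchor bound are new.

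## 3 Problem Formulation

In the usual model, the views are $s^{(1)}=f(X,Y)$ and $s^{(2)}=g(X,Z)$, where $X$ is common and $Y,Z$ are nuisance variables. The views lie on manifolds $\mathcal M_1,\mathcal M_2$, and $X$ can be read from either one through an unknown map $\pi_\ell$. We formulate the problem through these maps, so the nuisance need not be a global coordinate. Unaligned samples are available from both views, as in Appendix A of Weiss et al. (2026).

A *weighted manifold* is a smooth, closed, connected Riemannian manifold with a smooth positive probability density $\mu$. Its diffusion has the generator
$$L=\Delta+\nabla\log\mu\cdot\nabla,\qquad \Delta=\operatorname{div}\nabla .$$
An isomorphism is a diffeomorphism intertwining the generators, or equivalently a measure-preserving isometry. Each view is a weighted manifold $(\mathcal M_\ell,L_\ell)$ of dimension $d_\ell$.

**Definition 1.** *A* factor *of $\mathcal M$ is a smooth submersion $\pi:\mathcal M\to B$ with connected fibers, onto a weighted manifold $B$ of positive dimension, such that $L(h\circ\pi)=(L_Bh)\circ\pi$ for all $h\in C^\infty(B)$. We write $\mathrm{Fac}(\mathcal M,B)$ for the set of factors with base $B$.*

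Thus a factor is a feature that evolves as a diffusion in its own right.

**Definition 2.** *A* common component *consists of a weighted manifold $B$ of positive dimension, a scale $c>0$, and submersions $\pi_\ell:\mathcal M_\ell\to B$ with connected fibers such that*
$$L_\ell(h\circ\pi_\ell)=c_\ell\,(L_Bh)\circ\pi_\ell,\qquad c_1=1,\quad c_2=c, \tag{1}$$
*for all $h\in C^\infty(B)$. Another common component is a* function *of this one if $\pi'_\ell=\psi\circ\pi_\ell$ for $\ell=1,2$ and one smooth map $\psi$. They are* equivalent *if $\psi$ is a diffeomorphism.*

We assume that $X$ is a common component, with unknown base $\mathcal M_X$ of dimension $k$. The nuisance dimensions are $m_\ell=d_\ell-k$. Aligned pairs lie on the connected manifold
$$\mathcal J=\{(p,q)\in\mathcal M_1\times\mathcal M_2:\ \pi_1(p)=\pi_2(q)\}.$$
The anchors $(p_i,q_i)_{i=1}^M$ have an arbitrary joint density on $\mathcal J^M$. A candidate $(\pi_1',\pi_2')$ *fits* the anchors if $\pi_1'(p_i)=\pi_2'(q_i)$ for all $i$.

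Condition (1) holds in the product model of Talmon & Wu (2019), with $L_\ell$ the Laplace–Beltrami operators, whenever the two metrics on $\mathcal M_X$ are proportional. It also covers twisted views, such as a uniformly random rotation of which only one axis is shared.

For time series, the condition places no metric restriction on the sensors. Suppose $(X_t,Y_t)$ and $(X_t,Z_t)$ are reversible elliptic diffusions in which $X_t$ evolves autonomously. Then (1) holds for arbitrary smooth embeddings $f$ and $g$, with $L_\ell$ the generator of the observed process, as in Singer & Coifman (2008).

## 4 Preliminaries

### 4.1 Single-View Diffusion Operators

Let $\Omega$ consist of $N$ independent samples from a smooth positive density $\rho$ on an embedded manifold. Let $P$ be the row-normalized matrix of the kernel $\exp(-\|p-p'\|^2/\epsilon)$ on $\Omega$, and set
$$\hat L=\tfrac4\epsilon(P-I). \tag{2}$$
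This matrix estimates the generator $L$ with $\mu\propto\rho^2$. The population version $\mathcal P_\epsilon$ of $P$ satisfies
$$\big\|\tfrac4\epsilon(\mathcal P_\epsilon u-u)-Lu\big\|_\infty\le C\sqrt\epsilon\,\|u\|_{C^3} \tag{3}$$
for small $\epsilon$ (Coifman & Lafon, 2006; Hein et al., 2007). Other normalizations give other weights, including the uniform one. Our identification results hold for any weights.

### 4.2 Factors

Write $\Gamma(u,u')=\langle\nabla u,\nabla u'\rangle=\frac12\big(L(uu')-uLu'-u'Lu\big)$. Vectors tangent to the fibers of $\pi$ are *vertical*, and vectors orthogonal to them are *horizontal*. Let $Eu(b)$ be the conditional mean of $u$ on the fiber over $b$.

**Lemma 1.** *A factor $\pi$ is a Riemannian submersion that pushes $\mu$ to the measure $\nu$ of $B$. Moreover, $EL=L_BE$, and horizontal transport preserves the conditional measures on the fibers.*

*Conversely, let $\pi$ be a submersion with connected fibers such that $L$ preserves the functions of $\pi$. Then $\pi$ is a factor for a unique weighted structure on its target.*

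*Proof.* The formula for $\Gamma$ gives $\Gamma(h\circ\pi,h'\circ\pi)=\Gamma_B(h,h')\circ\pi$, so $\pi$ is a Riemannian submersion. The measure $\pi_*\mu$ annihilates the range of $L_B$, and hence equals $\nu$. Taking adjoints in Definition 1 gives $EL=L_BE$.

It follows that $E\,\Gamma(u,h\circ\pi)=\Gamma_B(Eu,h)$. Thus $E(\tilde Uu)=U(Eu)$ for every gradient field $U$ with horizontal lift $\tilde U$, and by linearity over $C^\infty(B)$ for every vector field $U$. Integrating this identity along the flow of $U$ proves the transport statement.

For the converse, $\Gamma$ preserves the functions of $\pi$ and so defines a metric on the target. Integration by parts identifies the induced operator as the generator for this metric and $\pi_*\mu$. ∎

### 4.3 Standard Tools

A smooth function is *flat* at a point if it vanishes there with all its derivatives. We use four standard facts.

- **(T1)** A solution of a homogeneous linear second-order elliptic equation with smooth real coefficients on a connected domain is zero if it is flat at one point (Aronszajn, 1957).
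- **(T2)** Finitely many eigenfunctions embed a weighted manifold in a Euclidean space. Indeed, eigenfunction expansions of smooth maps converge smoothly, and embeddings form an open set.
- **(T3)** Sufficiently $C^1$-close submersions of a closed manifold have diffeomorphic fibers, by Ehresmann's theorem.
- **(T4)** The zero set of a family of polynomials is the zero set of a finite subfamily. A semialgebraic set has finitely many connected components, all semialgebraic. It is a finite union of connected smooth submanifolds, called *strata*, and its dimension is the largest of their dimensions. If a polynomial map $Q$ has a nonempty zero set $\mathcal Z$, then on each bounded set $\operatorname{dist}(\cdot,\mathcal Z)\le C|Q|^\alpha$ for some $C,\alpha>0$. The last statement is the Łojasiewicz inequality (Bochnak et al., 1998).

## 5 Proposed Method

We fit two encoders that agree on the anchors and satisfy (1) on the unaligned samples. Fix a manifold $B$ diffeomorphic to $\mathcal M_X$, with a reference distance and a reference $C^3$ norm. A candidate $\theta=(L',c',\pi_1',\pi_2')$ consists of a weighted structure on $B$, a positive scale, and two submersions onto $B$ with connected fibers. Let $\Theta$ be a class of candidates that is compact in the $C^\infty$ topology and contains one equivalent to the true component. The class may be infinite-dimensional.

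Define the loss
$$D(\theta)=\max_{i\le M}\operatorname{dist}\big(\pi'_1(p_i),\pi'_2(q_i)\big)+\max_{\ell=1,2}\ \sup_{\|h\|_{C^3}\le1}\big\|L_\ell(h\circ\pi'_\ell)-c'_\ell(L'h)\circ\pi'_\ell\big\|_\infty . \tag{4}$$
Its empirical version $\hat D$ replaces $L_\ell$ by $\hat L_\ell$, and the uniform norm by the maximum over the unaligned samples. Both losses are lower semicontinuous on $\Theta$.

---

**Algorithm 1** Anchored factor fitting

**Require:** $M$ anchors, sets $\Omega_1,\Omega_2$ of $N$ unaligned samples each, class $\Theta$, kernel scale $\epsilon$

**Ensure:** an embedding of both views into $B$

1. Build $\hat L_\ell$ from $\Omega_\ell$ by (2), for $\ell=1,2$.
2. Choose a minimizer $\hat\theta$ of $\hat D$ over $\Theta$.
3. Embed a measurement $p$ from view $\ell$ as $\hat\pi_\ell(p)$.

---

Step 2 is nonconvex. We use the algorithm to establish what is statistically attainable, and make no claim about its running time.

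## 6 Theoretical Analysis

### 6.1 Main Theorem

**Theorem 1.** *If*
$$M>k^2\big(2^{m_1}+2^{m_2}\big), \tag{5}$$
*then, almost surely, every $k$-dimensional common component that fits the anchors is equivalent to the true one.*

*If $M>\frac98(2^{d_1}+2^{d_2})$, then $k$ need not be known. Almost surely, every common component that fits the anchors is a function of the true one, and those of largest dimension are equivalent to it.*

The theorem requires no genericity of the views and no bound on curvature, volume, spectral gaps or multiplicities. Shrinking the common factor of a product weakens the common component but does not change (5). Neither does concentrating the anchors in a small region.

### 6.2 Rigidity of Factors

Call a factor *geodesic* if its fibers are totally geodesic, and *split* if its horizontal distribution is integrable. Product projections have both properties. The map $SO(3)\to S^2$ and the Hopf fibrations are geodesic. Every factor with a one-dimensional base is split.

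**Theorem 2.** *Let $\dim B=k$ and $\dim\mathcal M=k+m$. In eigenfunction coordinates, $\mathrm{Fac}(\mathcal M,B)$ is a compact semialgebraic set, and:*

*(a) its dimension is at most $k^22^m$;*

*(b) the geodesic factors form a semialgebraic subset of dimension at most $k^2(m+1)$;*

*(c) the split factors define only finitely many partitions of $\mathcal M$ into fibers.*

For $m=0$, factors are isometries. Theorem 2 thus extends to submersions the classical principle that dimension alone bounds the number of continuous symmetries.

The proof has three steps. First, each deformation of a factor gives a conserved quantity of the horizontal geodesic flow that is linear in the velocity. By conservation, it is affine along a change of velocity made at any time. Second, recurrence shows that these changes reach every direction in which the conserved quantities vary. Third, functions that are affine along each of a spanning set of directions form a space of bounded dimension, as multilinear polynomials do.

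### 6.3 Structured Views and Lower Bounds

A common component is geodesic, or split, if both of its maps are.

**Theorem 3.** *Consider candidates of dimension $k$.*

*(a) If the true component is geodesic and $M>k^2(m_1+m_2+2)$, then almost surely every geodesic common component that fits the anchors is equivalent to it.*

*(b) If the true component is split and $M\ge2$, then almost surely every split common component that fits the anchors has the same fibers as the true one in each view.*

Part (b) recovers the common variable within each view, although the two parametrizations may differ by a symmetry of $\mathcal M_X$. It applies to every one-dimensional common variable, whatever the nuisance dimensions.

**Proposition 1.** *(a) One anchor does not suffice in Theorem 3(b).*

*(b) For each odd $d\ge3$, there are views of dimension at most $d$ in which no $d$ anchors determine the fibers, even among geodesic components.*

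*(c) If the generators induced by the two views on the base may be unrelated, then no finite number of anchors suffices, even for flat tori.*

The proposition is proved in Sec. 7.

### 6.4 Finitely Many Unaligned Samples

Define the error of a candidate by
$$\operatorname{err}(\theta)=\inf_\psi\ \max_{\ell=1,2}\ \sup_{p\in\mathcal M_\ell}\operatorname{dist}\big(\pi'_\ell(p),\psi(\pi_\ell(p))\big).$$
Here $\psi:\mathcal M_X\to B$ ranges over diffeomorphisms that are $2$-bi-Lipschitz between the true metric and the metric of $\theta$. A small error therefore means that the encoders suppress the nuisance without collapsing the common variable.

**Theorem 4.** *Assume (5), and fix anchors for which the first conclusion of Theorem 1 holds. There are $C,\alpha,D_0>0$ such that*
$$\operatorname{err}(\theta)\le C\,D(\theta)^\alpha\qquad\text{for all }\theta\in\Theta\text{ with }D(\theta)\le D_0. \tag{6}$$
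*Suppose the unaligned samples and generators are as in Sec. 4.1. Let $d=\max(d_1,d_2)$, $\beta=1/((d+2)(d+4))$ and $\epsilon=N^{-2\beta}$. Then, almost surely, the output of Algorithm 1 satisfies $\operatorname{err}(\hat\theta)=O(N^{-\alpha\beta})$ as $N\to\infty$ with the anchors fixed.*

The constants, including $\alpha$, depend on the views, the class and the anchors. A weak common component or clustered anchors can therefore make the problem ill-conditioned. Theorem 4 shows that this cost can be paid entirely in unaligned samples.

## 7 Examples

### 7.1 Rotating Objects

An idealization of the image experiment of Weiss et al. (2026) has independent uniform angles $x,y,z$ and views
$$s^{(1)}=(\sigma e^{ix},e^{iy}),\qquad s^{(2)}=(\sigma' e^{ix},e^{iz}),$$
where $\sigma,\sigma'$ are the apparent sizes of the common object. For small $\sigma$, about $2/\sigma$ nuisance eigenfunctions precede the first nonconstant common one. Nevertheless, by Theorem 3(b), two anchors identify the common angle in each view for all $\sigma,\sigma'>0$. A single anchor is also fitted by the false component $(y,\ z+y_1-z_1)$, which proves Proposition 1(a).

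For comparison, every nonzero coordinate of ADM+ is a sampled function of the form
$$\sum_{j\le M}a_j\,e^{2\sigma^2\cos(x-x_j)/\epsilon}\,e^{2\cos(y-y_j)/\epsilon}.$$
For distinct $x_j$, the first factors are linearly independent, being translates of a function with no vanishing Fourier coefficient. Hence no nonzero function in this finite-dimensional space is independent of $y$. With the anchors and $\epsilon$ fixed, the nuisance persists in ADM+ as $N\to\infty$.

### 7.2 A Twisted View

Let the first view be the round sphere $S^d\subset\mathbb C^{(d+1)/2}$ and the second its complex projective space, both with uniform weights. Take $\pi_1$ to be the Hopf map and $\pi_2$ the identity. Any $d$ points $p_i$ lie in a real hyperplane through the origin. If $\tau$ is the reflection in that hyperplane, then $(\pi_1\circ\tau,\pi_2)$ is a geodesic common component that fits the anchors.

Its fibers differ from the true ones. Let $n$ be a unit normal to the hyperplane and $y$ a unit vector orthogonal to $\mathbb Cn$. For $x=(in+y)/\sqrt2$ we have $\tau x=x$ but $\tau(ix)\ne\pm ix$. This proves Proposition 1(b).

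### 7.3 Unrelated Geometries

Let both views be the flat torus $\mathbb T^2\times\mathbb T^2$, with coordinates $(x,y)$ and $(x,z)$. Almost surely the $y_i$ are distinct, and so are the $z_i$. Some diffeomorphism $\phi$ of $\mathbb T^2$ therefore sends each $z_i$ to $y_i$. The maps $y$ and $\phi(z)$ are both factors, for possibly different metrics on the base, and they fit all the anchors. This proves Proposition 1(c).

## 8 Conclusions

When two views share the diffusion of their common variable, a number of anchors depending only on the dimensions identifies that variable exactly. Unaligned samples can then supply any desired accuracy, however weak the common component and however biased the anchors.

Several questions remain. Our general upper bound is exponential in the nuisance dimensions, while our lower bound is linear in the dimension. We do not know whether a polynomial bound holds beyond geodesic components. The constants in Theorem 4 are not explicit, and an efficient algorithm using a bounded number of anchors is still missing.

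## A Algebraic Description of Factors

Let $\iota:B\to\mathbb R^r$ be an embedding by eigenfunctions of $-L_B$, with eigenvalues $\lambda_1,\dots,\lambda_r$. Let $\mathcal E$ be the finite-dimensional space of maps $\Phi=(u_1,\dots,u_r)$ on $\mathcal M$ with $Lu_i=-\lambda_iu_i$. Write $G_\Phi=(\Gamma(u_i,u_j))_{i,j}$. For smooth $H$, the chain rule gives
$$L(H\circ\Phi)=\sum_{i,j}(G_\Phi)_{ij}\,(\partial_{ij}H)\circ\Phi-\sum_i\lambda_iu_i\,(\partial_iH)\circ\Phi. \tag{7}$$

**Lemma 2.** *The map $\pi\mapsto\iota\circ\pi$ identifies $\mathrm{Fac}(\mathcal M,B)$ with a compact semialgebraic subset of $\mathcal E$. The geodesic factors and the split factors form semialgebraic subsets.*

*Proof.* Consider the set of $\Phi\in\mathcal E$ for which $(\Phi,G_\Phi)$ under $\mu$ has the same law as $(\iota,G_\iota)$ under $\nu$. These laws have compact support, so the condition is equality of all moments. Each moment is a polynomial in $\Phi$, and the second moments fix its norm. The set is therefore algebraic and compact. By Lemma 1, it contains $\iota\circ\pi$ for every factor $\pi$.

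Conversely, equal laws have equal supports, so any $\Phi$ in the set satisfies $(\Phi,G_\Phi)=(\iota,G_\iota)\circ\pi$ for a smooth map $\pi$. Since $G_\iota$ has rank $k$, this map is a submersion. It intertwines the generators by (7). By (T3), the maps with connected fibers form a union of connected components of the set.

Let $\mathsf V$ be the orthogonal projection onto $\ker d\Phi$ at a given point. If $t^m\chi(t)$ is the characteristic polynomial of $A=d\Phi^*d\Phi$, then $\chi(0)\neq0$ and $\mathsf V=\chi(A)/\chi(0)$. The geodesic condition is $\nabla^2u_i(\mathsf V\cdot,\mathsf V\cdot)=0$ for all $i$. The split condition is $\mathsf V[\nabla u_i,\nabla u_j]=0$ for all $i,j$. After clearing denominators, both are families of polynomial equations in $\Phi$. ∎

To let the base vary, define $\mathcal W\subset\mathcal E$ by requiring that $d(\Phi,G_\Phi)$ have rank at most $k$ everywhere. This set is algebraic. Let $\mathrm{ret}$ be a smooth map from a neighborhood of $\iota(B)$ to $B$ with $\mathrm{ret}\circ\iota=\mathrm{id}$.

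**Lemma 3.** *Let $\pi\in\mathrm{Fac}(\mathcal M,B)$. For $\Phi\in\mathcal W$ near $\iota\circ\pi$, the map $\pi_\Phi=\mathrm{ret}\circ\Phi$ is a factor for some weighted structure on $B$. Both $\Phi$ and $G_\Phi$ are functions of $\pi_\Phi$.*

*Proof.* The map $\pi_\Phi$ is a submersion, with connected fibers by (T3). The kernel of $d(\Phi,G_\Phi)$ lies in $\ker d\pi_\Phi$ and has dimension at least $m$, so the two kernels agree. Hence $\Phi$ and $G_\Phi$ are constant on the fibers. Now apply (7) with $H=h\circ\mathrm{ret}$, followed by Lemma 1. ∎

**Lemma 4.** *Up to isomorphism, the factors of $\mathcal M$ have at most countably many bases.*

*Proof.* First consider a smooth path of factors $\pi_s:\mathcal M\to(B,L_s)$, and write $\delta_sh=\partial_s(h\circ\pi_s)$. Differentiating the intertwining relation gives
$$L\delta_sh=\delta_sL_sh+(\dot L_sh)\circ\pi_s.$$
The operator $U_s=E_s\delta_s$ is a smooth vector field on $B$, namely the fiber average of $\partial_s\pi_s$. Applying $E_s$ yields $\dot L_s=L_sU_s-U_sL_s$. If $\psi_s$ is the flow of $U_s$, it follows that $\psi_s^*L_s(\psi_s^*)^{-1}$ has zero derivative. All bases along the path are thus isomorphic.

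There are countably many choices of $k$ and of a finite list of eigenvalues of $-L$. Hence the corresponding sets $\mathcal W$ have countably many strata in total. By (T2), every factor gives a point $\iota\circ\pi$ in one of them.

Choose a path-connected neighborhood of this point in its stratum on which Lemma 3 applies. Suppose another such point $\Phi=\iota'\circ\pi'$ lies in the neighborhood. Then $\pi'$ and $\pi_\Phi$ have the same fibers, namely the level sets of $\Phi$. By the first paragraph, the base of $\pi'$ is isomorphic to $B$. By second countability, countably many of these neighborhoods cover all such points. ∎

## B Rigidity Theorem Proof

Here we prove Theorem 2. Fix a stratum $S$ of one of the sets in Lemma 2 and a point $\pi\in S$, and let $T=T_\pi S$. Each element of $T$ is the velocity $\xi=\partial_s\pi_s|_{s=0}$ of a smooth curve in $S$, so $\xi(p)\in T_{\pi(p)}B$. The coordinates of $d\iota(\xi)\in\mathcal E$ are eigenfunctions. By (T1), a nonzero $\xi\in T$ is nowhere flat.

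### B.1 Conserved Quantities

Let
$$\mathcal H=\{(p,v):p\in\mathcal M,\ v\in T_{\pi(p)}B\}.$$
For $z=(p,v)$, let $b(t)$ be the geodesic in $B$ with initial velocity $v$, and let $\gamma(t)$ be its horizontal lift from $p$. Define a flow and a family of functions on $\mathcal H$ by
$$\varphi_t(z)=(\gamma(t),\dot b(t)),\qquad F_\xi(p,v)=\langle\xi(p),v\rangle.$$
Let $\mathcal V_z\subset T_z\mathcal H$ be the $m$-dimensional space of directions that move $p$ within its fiber and fix $v$.

Call $z$ *recurrent* if $\varphi_{t_n}(z)\to z$ for some $t_n\to\infty$. By Lemma 1, the flow preserves the Liouville measure on $TB$ combined with the conditional measures on the fibers. This measure has full support and is finite on each invariant set $\{|v|\le R\}$. By Poincaré's recurrence theorem, recurrent points are dense.

Let $\mathsf V_s$ be the orthogonal projection onto $\ker d\pi_s$, and let $\dot{\mathsf V}$ be its derivative at $s=0$. This derivative is symmetric. Differentiating $\mathsf V_s^2=\mathsf V_s$ and $d\pi_s\mathsf V_s=0$ shows that, for vertical $w$, the vector $\dot{\mathsf V}w$ is horizontal and
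$$d\pi(\dot{\mathsf V}w)=-\partial_w\xi. \tag{8}$$
The derivative on the right is an ordinary one, since $\xi$ takes values in a single vector space along each fiber.

**Lemma 5.** *Let $\xi\in T$. Then $F_\xi\circ\varphi_t=F_\xi$. If $z$ is recurrent and $\xi\circ\gamma$ is a Jacobi field along $b$, in particular if it is zero, then $dF_\xi$ vanishes on $\mathcal V_z$.*

*Proof.* Every $\pi_s$ is a Riemannian submersion onto the same base, so
$$\big|\partial_t\,\pi_s(\gamma(t))\big|^2=|v|^2-|\mathsf V_s\dot\gamma(t)|^2,\qquad \mathsf V_0\dot\gamma=0. \tag{9}$$
Let a prime denote the covariant derivative along $b$. The first derivative of (9) at $s=0$ gives $\langle\xi',\dot b\rangle=0$, which is the conservation law.

Let $\eta=\nabla_s\partial_s\pi_s|_{s=0}$, and let $\mathrm{Rm}$ be the curvature tensor of $B$. The second derivative of (9) gives
$$\frac d{dt}\langle\eta,\dot b\rangle+|\xi'|^2-\langle \mathrm{Rm}(\xi,\dot b)\dot b,\xi\rangle=-|\dot{\mathsf V}\dot\gamma|^2 .$$
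For a Jacobi field, the left side is the derivative of $\langle\eta,\dot b\rangle+\langle\xi',\xi\rangle$. This quantity is bounded in $t$, because $\xi$ and $\eta$ are smooth on the compact manifold $\mathcal M$.

Therefore $|\dot{\mathsf V}\dot\gamma(t)|^2$ is integrable on $[0,\infty)$. It is Lipschitz in $t$, so it tends to zero. It is also a continuous function of $\varphi_t(z)$, so recurrence gives $\dot{\mathsf V}\dot\gamma(0)=0$. By (8), for vertical $w$,
$$\langle\partial_w\xi,v\rangle=-\langle\dot{\mathsf V}w,\dot\gamma(0)\rangle=-\langle w,\dot{\mathsf V}\dot\gamma(0)\rangle=0.\qquad∎$$

### B.2 Affine Directions

For a vector field $U$ on $B$, let $U^\uparrow$ generate the translations $(p,v)\mapsto(p,v+\tau U(\pi(p)))$. Define vector fields $W_{t,U}=\varphi_t^*U^\uparrow$ on $\mathcal H$. Since $F_\xi$ is conserved and linear in $v$,
$$W_{t,U}F_\xi(z)=\big\langle\xi(\gamma(t)),U(b(t))\big\rangle,\qquad W_{t,U'}W_{t,U}F_\xi=0. \tag{10}$$

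At a point $z$, the vectors $W_{t,U}(z)$ form a $k$-dimensional space $\mathcal A_t$. Identify $T_z\mathcal H/\mathcal V_z=T_v(TB)$ with the Jacobi fields along $b$. Then $\mathcal A_t$ maps onto the fields that vanish at time $t$. For small $t_0>0$, no nonzero Jacobi field vanishes at both $0$ and $t_0$, so
$$T_z\mathcal H=\mathcal V_z\oplus\mathcal A_0\oplus\mathcal A_{t_0}. \tag{11}$$

**Lemma 6.** *Let $\mathcal N_z=\bigcap_{\xi\in T}\ker dF_\xi(z)$. At every recurrent point, $T_z\mathcal H=\mathcal N_z+\sum_{t\in\mathbb R}\mathcal A_t$.*

*Proof.* A covector that annihilates $\mathcal N_z$ equals $dF_\xi(z)$ for some $\xi\in T$. If it also annihilates every $\mathcal A_t$, then $\xi\circ\gamma=0$ by (10). It then annihilates $\mathcal V_z$ by Lemma 5, and so is zero by (11). ∎

### B.3 Counting Deformations

The set on which $\dim\mathcal N_z$ is minimal is open and nonempty. Choose a recurrent point $z=(p,v)$ in it with $v\ne0$. Near $z$, the spaces $\mathcal N$ form a smooth subbundle. Every vector in $\mathcal N_z$ therefore extends to a local vector field that annihilates all the $F_\xi$.

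For $\xi\ne0$, the function $F_\xi$ is not flat at $z$, since its derivative in $v$ is $\xi$. Its lowest-order Taylor term is a homogeneous polynomial on $T_z\mathcal H$. Let $\mathcal Q$ be the span of these polynomials. Filtering $T$ by the order of vanishing gives $\dim\mathcal Q=\dim T$.

The symmetric algebra $\operatorname{Sym}(T_z\mathcal H)$ acts on polynomials by differentiation. Let $\mathcal I$ be the ideal that annihilates $\mathcal Q$. A polynomial is determined by its derivatives at the origin, so $\mathcal Q$ embeds in the dual of the quotient algebra. Hence
$$\dim T\le\dim\big(\operatorname{Sym}(T_z\mathcal H)/\mathcal I\big). \tag{12}$$

Suppose a linear differential operator annihilates all the $F_\xi$ near $z$. Comparing lowest-order Taylor terms shows that its principal symbol at $z$ belongs to $\mathcal I$. Thus $\mathcal I$ contains $\mathcal N_z$ and, by (10), all products $\mathcal A_t\cdot\mathcal A_t$.

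Let $\mathcal G$ generate the flow and let $\mathcal R=v\cdot\partial_v$. Since $\mathcal GF_\xi=0$ and $(\mathcal R-1)F_\xi=0$, both $\mathcal G(z)$ and $\mathcal R(z)$ belong to $\mathcal I$. Choosing $U(b(t))=\dot b(t)$ gives the nonzero vector
$$W_{t,U}(z)=\mathcal R(z)-t\,\mathcal G(z)\in\mathcal A_t\cap\mathcal I.$$
Consequently, the image of each $\mathcal A_t$ in the quotient algebra has dimension at most $k-1$, and the product of any two of its elements is zero.

**Part (a).** By (11) and Lemma 6, there are at most $m$ vectors $w_j\in\mathcal A_{t_j}$ that span $T_z\mathcal H$ together with $\mathcal N_z$, $\mathcal A_0$ and $\mathcal A_{t_0}$. The quotient algebra is spanned by products that contain at most one factor from $\mathcal A_0$, at most one from $\mathcal A_{t_0}$, and each $w_j$ at most once. By (12), $\dim T\le k\cdot k\cdot2^m$.

**Part (b).** Let $S$ consist of geodesic factors. Then $\nabla^2(h\circ\pi_s)(\mathsf V_sw,\mathsf V_sw')=0$ for all $h$ and $s$. For vertical $w,w'$, differentiation gives
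$$\nabla^2\big(dh(\xi)\big)(w,w')=-\nabla^2(h\circ\pi)(\dot{\mathsf V}w,w')-\nabla^2(h\circ\pi)(w,\dot{\mathsf V}w').$$
The left side is a Hessian within the fiber, because the fiber is totally geodesic. By (8), the second derivatives of $\xi$ along fibers are therefore linear combinations of its first derivatives along fibers. The coefficients are smooth and do not depend on $\xi$.

Pair this relation with $v$, and recall that the components of $\xi$ are the functions $U^\uparrow F_\xi$. Taking symbols gives
$$\mathcal V_z\cdot\mathcal V_z\subset\mathcal V_z\cdot\mathcal A_0+\mathcal I.$$
This relation lowers the number of factors from $\mathcal V_z$ in any product containing two of them. Hence the quotient algebra is spanned by products with at most one factor from each summand of (11). By (12), $\dim T\le(m+1)k^2$.

**Part (c).** Let $S$ consist of split factors. Then $\pi$ maps each horizontal leaf to $B$ by a local isometry. By the conservation law, $\xi$ on such a leaf is locally a Killing field, and hence a Jacobi field along geodesics. Lemma 5 and the density of recurrent points give $\partial_w\xi=0$ for every vertical $w$.

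By (8), $\dot{\mathsf V}\mathsf V_0=0$. By symmetry, $\dot{\mathsf V}=\dot{\mathsf V}\mathsf V_0+\mathsf V_0\dot{\mathsf V}=0$. The vertical distribution, and with it the fibers, is therefore constant on each of the finitely many strata. ∎

## C Main Theorem Proof

### C.1 Generic Anchors

**Lemma 7.** *Let $u_\ell$ belong to an eigenspace of $L_\ell$, for $\ell=1,2$. On $\mathcal J$, the function $\omega(p,q)=u_1(p)-u_2(q)$ is either identically zero or nowhere flat.*

*Proof.* Rescale the metric of the second view so that the true scale is $c=1$. Locally, write the generator of $\mathcal M_X$ as $\sum_{a=1}^ke_a^2+e_0$, where $e_1,\dots,e_k$ is an orthonormal frame. Let $e_a^{(\ell)}$ be the horizontal lifts, and put
$$Q_\ell=L_\ell-\sum_{a=1}^k\big(e_a^{(\ell)}\big)^2-e_0^{(\ell)}.$$
This operator annihilates the functions of $\pi_\ell$, and its principal symbol is the vertical part of the inverse metric. So it differentiates only along the fibers and is elliptic on them.

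The fields $\hat e_a=(e_a^{(1)},e_a^{(2)})$ are tangent to $\mathcal J$. Thus
$$L_{\mathcal J}=\sum_{a=1}^k\hat e_a^2+\hat e_0+Q_1+Q_2$$
is a locally defined elliptic operator on $\mathcal J$. It acts as $L_1$ on functions of $p$, and as $L_2$ on functions of $q$.

Let $L_\ell u_\ell=-\lambda_\ell u_\ell$, and suppose $\omega$ is flat at a point. If $\lambda_1=\lambda_2$, then (T1) applies to $\omega$. Otherwise $(L_{\mathcal J}+\lambda_2)\omega=(\lambda_2-\lambda_1)u_1$, so $u_1$ and $u_2$ are both flat there, and (T1) applies to each. In either case $\omega$ vanishes near the point. The set of flat points is therefore open and closed in the connected manifold $\mathcal J$. ∎

**Lemma 8.** *Let $S$ be a manifold with $\dim S<M$. Let $\omega:S\times\mathcal J\to\mathbb R$ be smooth, with each $\omega(s,\cdot)$ nowhere flat. For almost every $(z_1,\dots,z_M)\in\mathcal J^M$, no $s$ satisfies $\omega(s,z_i)=0$ for all $i$.*

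*Proof.* Use a finite atlas on $\mathcal J$. At each zero of $\omega$, some multi-index $\kappa$ satisfies $\partial_z^\kappa\omega=0$ and $\nabla_z\partial_z^\kappa\omega\ne0$. Fix a chart and a multi-index for each $i$. The resulting conditions at $(s,z_1),\dots,(s,z_M)$ define a submanifold of codimension $M$ in $S\times\mathcal J^M$. Its dimension is less than $\dim\mathcal J^M$, so its projection to $\mathcal J^M$ is a null set. There are countably many choices of charts and multi-indices. ∎

### C.2 Proof of Theorem 1

Consider common components $(B',c',\pi_1',\pi_2')$ of dimension $j$. By Lemma 4, we may take $B'$ from a countable list. For each $B'$, the scale $c'$ also has countably many possible values, since it is a ratio of nonzero eigenvalues of $L_2$ and $L_{B'}$. By Theorem 2(a), the pair $s=(\pi_1',\pi_2')$ then ranges over countably many products of strata, each of dimension at most
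$$n_j=j^2\big(2^{d_1-j}+2^{d_2-j}\big).$$

Suppose $M>n_j$. For each coordinate $h$ of an eigenfunction embedding of $B'$, set
$$\omega(s,p,q)=h(\pi_1'(p))-h(\pi_2'(q)).$$
By Lemma 7, Lemma 8 applies on the open set of parameters $s$ for which this function is not identically zero on $\mathcal J$. Taking a countable union of null sets, we find that almost surely every candidate that fits the anchors satisfies $\pi_1'(p)=\pi_2'(q)$ on all of $\mathcal J$.

Varying $p$ and $q$ separately over one true fiber shows that $\pi_\ell'=\psi\circ\pi_\ell$ for a single map $\psi$. It is smooth because $\pi_1$ has local sections. It is a surjective submersion, and its fibers are connected, being images under $\pi_1$ of fibers of $\pi_1'$. Hence $j\le k$, and $\psi$ is a diffeomorphism if $j=k$.

Taking $j=k$ proves the first assertion. The second follows by taking all $j$, since $j^22^{-j}\le9/8$ for positive integers $j$. ∎

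### C.3 Proof of Theorem 3

Part (a) follows from the same argument, with Theorem 2(b) in place of Theorem 2(a).

For part (b), Lemma 4 and Theorem 2(c) show that the split factors of each view define countably many partitions. For a split factor $\pi_\ell'$, let
$$K_{\ell,n}(p,p')=\sum_hh(\pi_\ell'(p))\,h(\pi_\ell'(p')),$$
where $h$ ranges over an orthonormal basis of the $n$th eigenspace of its base. This kernel depends only on the partition and on $n$. A common component that fits two anchors satisfies, for every $n$,
$$K_{1,n}(p_1,p_2)-K_{2,n}(q_1,q_2)=0. \tag{13}$$

As a function of either anchor, the left side has the form in Lemma 7. By Lemma 8 with $S$ a point, such a function is either zero or nonzero almost everywhere. Applying this to each anchor in turn shows that (13) holds either on all of $\mathcal J^2$ or only on a null set. Almost surely, therefore, (13) holds identically for every split component that fits the anchors.

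Let $p,p'$ lie in one true fiber, and choose $q$ over the same point of $\mathcal M_X$. The values of $K_{1,n}$ at $(p,p)$, $(p,p')$ and $(p',p')$ all equal $K_{2,n}(q,q)$. Hence
$$\sum_h\big(h(\pi_1'(p))-h(\pi_1'(p'))\big)^2=0$$
for each eigenspace, and (T2) gives $\pi_1'(p)=\pi_1'(p')$. Thus $\pi_1'=\psi_1\circ\pi_1$, and $\psi_1$ is a diffeomorphism as in Sec. C.2. The second view is treated in the same way. ∎

## D Stability and Sampling

Here we prove Theorem 4.

### D.1 Stability

Suppose (6) fails. Then there are $\theta_n=(L_n',c_n,\pi_{1,n},\pi_{2,n})\in\Theta$ with
$$D_n:=D(\theta_n)\le1/n,\qquad \operatorname{err}(\theta_n)>nD_n^{1/n}. \tag{14}$$
Pass to a convergent subsequence. Its limit has zero loss, so it is equivalent to the true component by Theorem 1. We identify the two and denote them by $(L_B,c,\pi_1,\pi_2)$. Write $c_{1,n}=1$ and $c_{2,n}=c_n$.

**Passing to eigenfunctions.** Choose $r$ so that the first $r$ nonconstant eigenfunctions of $L_B$ fill complete eigenspaces and embed $B$. Let $\iota_n$ consist of the first $r$ nonconstant orthonormal eigenfunctions of $-L_n'$, and let $G_n$ be the Gram matrix of their gradients. Their eigenvalues satisfy $\lambda_{j,n}\to\lambda_j$ by the min–max principle. By elliptic estimates, a subsequence of $\iota_n$ converges smoothly to an eigenfunction embedding $\iota$ for $L_B$.

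The $j$th coordinate $u$ of $\iota_n\circ\pi_{\ell,n}$ satisfies $\|u\|_2\to1$ and
$$\|(L_\ell+c_{\ell,n}\lambda_{j,n})u\|_\infty=O(D_n).$$
The limit $c_\ell\lambda_j$ is an isolated eigenvalue of $-L_\ell$. Hence $u$ is within $O(D_n)$ in $L^2$ of its projection onto that eigenspace, and $c_{\ell,n}\lambda_{j,n}-c_\ell\lambda_j=O(D_n)$. In particular, $c_n-c=O(D_n)$. Let $\Phi_{\ell,n}$ collect these projections.

By Sobolev interpolation, a sequence that is bounded in $C^\infty$ and is $O(D_n)$ in $L^2$ is $O(D_n^{1/2})$ in $C^2$. Apply the loss bound also to products of coordinates of $\iota_n$, and use the formula for $\Gamma$. This gives
$$\big\|(\Phi_{\ell,n},\,G_{\Phi_{\ell,n}}/c_\ell)-(\iota_n,G_n)\circ\pi_{\ell,n}\big\|_{C^1}=O(D_n^{1/2}). \tag{15}$$

Let $\nu_n$ be the measure associated with $L_n'$. For any sequence $h_n$ bounded in $C^\infty(B)$,
$$\int h_n\circ\pi_{\ell,n}\,d\mu_\ell=\int h_n\,d\nu_n+O(D_n). \tag{16}$$
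To see this, solve $L_n'\phi_n=h_n-\int h_n\,d\nu_n$ with $\phi_n$ bounded in $C^3$, apply the loss bound to $\phi_n$, and integrate against $\mu_\ell$.

**Correcting to an exact component.** Let $\mathcal W_\ell$ be the algebraic set from Appendix A for view $\ell$ and the eigenvalues $c_\ell\lambda_j$. Let $\mathcal Z\subset\mathcal W_1\times\mathcal W_2$ consist of the pairs satisfying two conditions:

- the laws of $(\Phi_\ell,G_{\Phi_\ell}/c_\ell)$ for $\ell=1,2$ have the same moments;
- $\Phi_1(p_i)=\Phi_2(q_i)$ for every anchor.

This set contains $(\iota\circ\pi_1,\iota\circ\pi_2)$. By (T4), finitely many of the minor, moment and anchor equations define it. By (4), (15) and (16), each of them holds at $(\Phi_{1,n},\Phi_{2,n})$ up to $O(D_n^{1/2})$. The Łojasiewicz inequality then gives a point $(\tilde\Phi_{1,n},\tilde\Phi_{2,n})\in\mathcal Z$ at distance $O(D_n^\alpha)$, for some $\alpha\in(0,\frac12]$.

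For large $n$, Lemma 3 shows that $\tilde\pi_{\ell,n}=\mathrm{ret}\circ\tilde\Phi_{\ell,n}$ is a factor, and that
$$\big(\tilde\Phi_{\ell,n},\,G_{\tilde\Phi_{\ell,n}}/c_\ell\big)=\Xi_\ell\circ\tilde\pi_{\ell,n}$$
for some map $\Xi_\ell$ on $B$. The two laws agree, so $\Xi_1$ and $\Xi_2$ have the same image. Applying $\mathrm{ret}$ to the first component of $\Xi_\ell(b)$ returns $b$, so $\Xi_1=\Xi_2$. By (7), the two induced generators are proportional. Thus $(\tilde\pi_{1,n},\tilde\pi_{2,n})$ is a common component, and it fits the anchors.

Theorem 1 gives diffeomorphisms $\psi_n$ with $\tilde\pi_{\ell,n}=\psi_n\circ\pi_\ell$. Both $\psi_n$ and $\mathrm{ret}\circ\iota_n$ converge smoothly to the identity. Moreover, $\mathrm{ret}\circ\iota_n\circ\pi_{\ell,n}$ is uniformly within $O(D_n^\alpha)$ of $\tilde\pi_{\ell,n}$. For large $n$, the diffeomorphism $(\mathrm{ret}\circ\iota_n)^{-1}\circ\psi_n$ is $2$-bi-Lipschitz and shows that $\operatorname{err}(\theta_n)=O(D_n^\alpha)$. This contradicts (14) and proves (6).

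### D.2 Sampling

The expected Wasserstein-1 distance between $\rho_\ell$ and its empirical measure is $O(N^{-1/a})$ for every $a>\max(d,2)$ (Dudley, 1969). By the bounded differences inequality and the Borel–Cantelli lemma, this distance is almost surely at most $\delta=N^{-1/(d+2)}$ for all large $N$.

Replacing $\rho_\ell$ by its empirical measure changes the numerator of $\mathcal P_\epsilon u$ by $O(\epsilon^{-1/2}\delta\|u\|_{C^1})$ and its denominator by $O(\epsilon^{-1/2}\delta)$. The population denominator is at least a constant times $\epsilon^{d/2}$, which dominates the latter change. Together with (3), this gives
$$\max_{\Omega_\ell}|\hat L_\ell u-L_\ell u|\le C\big(\epsilon^{1/2}+\epsilon^{-(d+3)/2}\delta\big)\|u\|_{C^3}\le C'N^{-\beta}\|u\|_{C^3},$$
simultaneously for all $u$.

An empty ball of radius $R$ forces a Wasserstein distance of order at least $R^{d+1}$. Hence every point of $\mathcal M_\ell$ is within $O(\delta^{1/(d+1)})=O(N^{-\beta})$ of $\Omega_\ell$. The residuals in (4) are uniformly Lipschitz, so
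$$\sup_{\theta\in\Theta}|\hat D(\theta)-D(\theta)|=O(N^{-\beta}).$$
Since $\Theta$ contains a candidate with zero loss, $D(\hat\theta)=O(N^{-\beta})$. Inequality (6) completes the proof. ∎
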